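# BREAKDOWN OF KERNEL-IMPUTED MODAL REGRESSION FOR PARTIALLY LINEAR ADDITIVE MODEL UNDER MISSING DATA

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how many added outliers are needed to break the imputed, double-SCAD penalized modal regression estimator of Xia and Wang. We take Gaussian kernels, a global maximizer, and errors independent of the covariates and of missingness. The $d$ additive covariates have a continuous positive joint density, and first the sample size $n$ and then $d$ tend to infinity. Under the original bandwidth condition and some regularity conditions, outliers can take over the imputation of $d/2$ missing responses each on average, and no more. Hence, above an explicit missing rate of at most one half, the breakdown point has order $1/d$, whereas that of the complete-case estimator does not depend on $d$. For uniform additive covariates independent of missingness, we find the exact constant. In that case we also show that, for bandwidths proportional to $n^{-1/d}$, the limiting breakdown point is an explicit step function of the bandwidth.

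2020 Mathematics Subject Classification: 62G35, 62G08, 60D05.

Keywords and phrases: missing response, modal regression, kernel imputation, breakdown point, random covering.

## 1. Introduction

Consider the partially linear additive model

$$Y=X^T\beta_0+\sum_{l=1}^d g_l(Z_l)+\varepsilon,\tag{1}$$

where $X\in\mathbb R^p$ and $Z\in[0,1]^d$ are always observed, the functions $g_l$ are unknown, and $Y$ is observed only when an indicator $\delta$ equals one.

Lv et al. [1] studied modal regression for model (1) with complete data. Following Zhao and Xue [2], Xia and Wang [3] treated missing responses by replacing each missing term of the objective with a kernel average of observed terms. Their estimator is presented as robust, but its behaviour under contamination is not examined. An observed term is reused in imputation, so a bounded loss does not bound the influence of one record. We therefore ask how much robustness the imputation step costs.

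For complete data, Huber [4] and Yao and Li [5] found the breakdown points of redescending location estimators and of modal linear regression. They compare the number of outliers with the objective value of the clean data, and we use the same comparison. For missing data, Atkinson and Cheng [6] observed in simulations that imputation can create further outliers. Sued and Yohai [7] gave a breakdown bound for location estimators based on a robust regression fit. Chen and Han [8] studied donor reuse in nearest-neighbour matching without contamination, and Vartanian et al. [9] studied the computation of insertion attacks on nearest-neighbour classifiers. To our knowledge, the breakdown point under kernel imputation has not been determined.

We determine it under the conditions of Section 3, letting $n\to\infty$ and then $d\to\infty$. The main tool is a covering theorem. Almost all of a sample with bounded density can be covered, $(1/2-o(1))d$ points at a time, by balls of bounded expected occupancy, and the constant $1/2$ is sharp.

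Three ingredients have precedents. The constants $S_k$ below are the multiple-packing thresholds of Zhang and Vatedka [10], claimed earlier by Blinovsky. That work shows that clusters are rare below the threshold; we also need an almost complete partition into clusters above it. The transition of a kernel sum from averaging to domination by its nearest points was studied by Biroli and Mézard [11]. Comparison with a planted model is a familiar idea, as in Achlioptas and Coja-Oghlan [12].

## 2. Imputed Estimator and Contamination

Call a record a *donor*, indexed by $j$, if $\delta=1$, and a *recipient*, indexed by $i$, if $\delta=0$. Let $\Psi(z)\in\mathbb R^J$ collect the B-spline bases of the $d$ coordinates. For $\theta=(\beta,\gamma)$, put $R_j(\theta)=Y_j-X_j^T\beta-\Psi(Z_j)^T\gamma$. Define

$$\varphi(t)=e^{-t^2/2h^2},\qquad K(z)=n^{-1}(2\pi h_1^2)^{-d/2}e^{-|z|^2/2h_1^2},$$

$$D_i=\sum_jK(Z_i-Z_j),\qquad \omega_{ij}=K(Z_i-Z_j)/D_i .$$

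Up to an additive constant and a positive factor, the objective (4) of [3] is

$$Q(\theta)=\sum_j\Big(1+\sum_i\omega_{ij}\Big)\varphi(R_j(\theta))-\mathrm{Pen}(\theta),\tag{2}$$

where Pen is the double-SCAD penalty. Condition (C-9) of [3] requires $nh_1^4\to0$. The kernels are unspecified there. For $d\ge4$, a compactly supported $K$ would leave most weights undefined under that condition.

Let $\hat\theta$ be any point with $Q(\hat\theta)\ge\sup Q-1$, for example a global maximizer. We do not treat local maximizers selected by a starting value.

Following Donoho and Huber [13], add $m$ arbitrary complete records, chosen after seeing the data, and recompute (2). Let $m^*$ be the least $m$ for which $\hat\beta$ can be made arbitrarily large. The breakdown point is $m^*/(n+m^*)$. Define $m^*_{cc}$ in the same way for the complete-case estimator, which omits the $\omega_{ij}$.

The $Z$-values $y_1,\dots,y_m\in[0,1]^d$ of the outliers form a *placement*. For a placement, put

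$$D_i'=\sum_{l=1}^mK(Z_i-y_l),\qquad \alpha_i=\frac{D_i'}{D_i+D_i'},\qquad A=\sum_i\alpha_i .$$

The outliers then have total weight $m+A$, and the clean part of the objective is

$$\Phi(\theta)=\sum_jw_j\varphi(R_j(\theta)),\qquad w_j=1+\sum_i(1-\alpha_i)\omega_{ij}.\tag{3}$$

Note that $\sum_jw_j=n-A$. Write $A_n(m)$ for the maximum of $A$ over all placements.

## 3. Theoretical Property

For each $d$, the law of a record does not depend on $n$. We use the following conditions.

**(C-1)** The records are i.i.d., and $\varepsilon$ is independent of $(X,Z,\delta)$. The law of $\varepsilon$, the bandwidth $h$ and $q=P(\delta=0)$ depend on neither $n$ nor $d$.

**(C-2)** $Z$ has a continuous positive density $f$ on $[0,1]^d$, and $c_0\le P(\delta=0\mid Z)\le1-c_0$, where $c_0>0$ does not depend on $d$.

**(C-3)** For each $d$, the conditional densities of $a^TX$ given $(Z,\delta)$ are bounded, uniformly over unit vectors $a$.

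**(C-4)** The $g_l$ are continuous, the knot spacing tends to zero, and $J=O(n^\kappa)$ for some $\kappa<1$. The SCAD tuning parameters are nonrandom and tend to zero.

**(C-5)** $Z$ is uniform and independent of $\delta$.

Write $\xi=o_*(1)$ if $\lim_{d\to\infty}\limsup_{n\to\infty}P(|\xi|>\eta)=0$ for every $\eta>0$, and let $o_*(n)=n\,o_*(1)$. The symbol $o_p$ refers to fixed $d$. Let $v_r$ be the volume of a ball $B(y,r)$, and put

$$b=\max_{\Delta\in\mathbb R}E\varphi(\varepsilon-\Delta)\in(0,1].$$

**Theorem 3.1.** *Fix $c,\lambda>0$ and $0<\eta<1/2$. For all large $d$ and all $N\ge N_0(d)$, the following hold for $N$ i.i.d. points with any density bounded by $c$ on $[0,1]^d$, where $Nv_r=\lambda$.*

(i) *The expected number of points lying in some ball of radius $r$ that contains at least $(1/2+\eta)d$ points is at most $\eta N$.*

(ii) *One can choose at most $N/\{(1/2-\eta)d\}$ balls of radius $r$ so that the expected number of uncovered points is at most $\eta N$.*

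Theorem 3.1 determines the weight that outliers can acquire.

**Theorem 3.2.** *Suppose that (C-1) and (C-2) hold and $nh_1^4\to0$. For every fixed $x>0$,*

$$A_n(\lfloor xn/d\rfloor)/n=\min(q,x/2)+o_*(1).$$

An adversary may prefer recipients whose donors fit the model well. To account for this, define for $0\le t\le q$

$$\Gamma(t)=\inf_u\ \sup_\Delta E[\{1-u(\varepsilon)\}\varphi(\varepsilon-\Delta)],$$

where $u$ ranges over measurable functions with $0\le u\le q$ and $Eu(\varepsilon)\le t$. The function $\Gamma$ is nonincreasing and 1-Lipschitz, with $\Gamma(0)=b$ and $\Gamma(q)=(1-q)b$. If $q>b/(1+b)$, it therefore has a unique fixed point $t^*\in(0,q)$.

**Theorem 3.3.** *Suppose that (C-1)–(C-4) hold and $nh_1^4\to0$.*

(i) *We have $m^*_{cc}/n=(1-q)b+o_p(1)$ for every $d$, whereas*

$$m^*/n=\{(1-q)b-q\}_++o_*(1).$$

(ii) *If $q>b/(1+b)$, then*

$$b-o_*(1)\le d\,m^*/n\le 2b/(1+b)+o_*(1).$$

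(iii) *If $q>b/(1+b)$ and (C-5) also holds, then $d\,m^*/n=2t^*+o_*(1)$.*

By part (i), in this limit every imputed response costs as much robustness as one additional outlier.

We next consider larger bandwidths. Put $S_1=0$ and $S_k=(1-1/k)k^{-1/(k-1)}$ for $k\ge2$, so that $S_k\uparrow1$. Define $\tau_k\in(1,e]$ by

$$\tau_k(1-\log\tau_k)=S_k,$$

and let $\tau_0=\infty$. Then $\tau_1=e$ and $\tau_k\downarrow1$. For $\rho>0$ and $k\ge0$, set

$$\mathcal A_k(\rho)=q-\frac{U^2}{U+V},\qquad U=(q-k\rho)_+,\qquad V=\frac{q\rho}{1-q}.$$

Also set $\mathcal A_\infty(\rho)=q$, and define

$$\rho_k=\inf\{\rho>0:\rho+(1+b)\mathcal A_k(\rho)>b\}.\tag{4}$$

**Theorem 3.4.** *Suppose that (C-1)–(C-5) hold and $h_1^2=\tau n^{-2/d}/(2\pi e)$, where $\tau>0$ is fixed and differs from every $\tau_k$. Let $k=\infty$ if $\tau\le1$, and otherwise define $k$ by $\tau_{k+1}<\tau<\tau_k$. Then, for $0<\rho\le1$,*

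$$A_n(\lfloor\rho n\rfloor)/n=\mathcal A_k(\rho)+o_*(1),\qquad m^*/n=\rho_k+o_*(1).$$

## 4. Selection of the Imputation Bandwidth

Solving (4) gives $\rho_0=(1-q)b$ and $\rho_\infty=\{(1-q)b-q\}_+$. In the setting of Theorem 3.4 there are thus three regimes.

1. If $n^{1/d}h_1>(2\pi)^{-1/2}$, the complete-case breakdown point is retained.
2. If $n^{1/d}h_1\le(2\pi e)^{-1/2}$, the full loss in Theorem 3.3(i) occurs.
3. Between these values, the breakdown point falls in steps as $h_1$ decreases.

If $q>b/(1+b)$, then $U>0$ at $\rho=\rho_k$ for every finite $k$. Hence $\rho_{k+1}<\rho_k<q/k$ for $k\ge1$, and there are infinitely many steps.

For large $d$, the condition $nh_1^4\to0$ puts $h_1$ below both thresholds. Here $d$ counts all candidate additive covariates, including those that the penalty later removes.

## 5. Numerical Illustration

For normal errors with standard deviation $s$, we have $b=h/\sqrt{h^2+s^2}$. Take $b=0.9$, that is, $h\approx2.06s$. The critical missing rate is then $0.474$. Above it, Theorem 3.3(ii) places $d\,m^*/n$ asymptotically between $0.900$ and $0.948$.

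Table 5.1 is calculated from (4). Its entries are limits, and we make no claim about their accuracy for small $n$ or $d$.

**Table 5.1.** Limiting number of outliers per clean record needed for breakdown

| $q$ | $\tau>e$ | $2.455<\tau<e$ | $2.299<\tau<2.455$ | $2.191<\tau<2.299$ | $\tau\le1$ |
|---|---|---|---|---|---|
| 0.1 | 0.810 | 0.710 | 0.710 | 0.710 | 0.710 |
| 0.3 | 0.630 | 0.330 | 0.330 | 0.330 | 0.330 |
| 0.5 | 0.450 | 0.229 | 0.154 | 0.116 | 0 |
| 0.7 | 0.270 | 0.164 | 0.119 | 0.094 | 0 |

## 6. Proof of Theorems

Throughout, $m\le n$, and $\Delta_0$ attains the maximum defining $b$. The standard concentration inequalities we use can be found in [14]. Stirling's formula gives

$$\frac1{3\sqrt d}\Big(\frac{2\pi er^2}d\Big)^{d/2}\le v_r\le\Big(\frac{2\pi er^2}d\Big)^{d/2}.\tag{5}$$

In the first two lemmas, $d$ is fixed, (C-1)–(C-4) hold, $h_1=O(n^{-1/d})$, and $\ell=(\log n)^{d+1}$.

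**Lemma 6.1.** (a) *With probability tending to one, every donor and outlier has weight at most $\ell$ under every placement, and no donor is the nearest donor of more than $\ell$ recipients. This part needs only (C-1) and (C-2).*

(b) *Suppose that, conditionally on some σ-field, the donors together with coefficients $|c_j|\le\ell$ form independent groups of size at most $\ell$. Then $\sum_jc_j\varphi(R_j(\theta))$ differs from its conditional mean by $o_p(n)$, uniformly in $\theta$.*

**Proof.** (a) Let $r_1=C(\log n/n)^{1/d}$ with $C$ large, and $r_2=r_1+h_1\sqrt{6\log n}$. By Chernoff bounds on a grid, with probability tending to one every point of the cube has a donor within $r_1$, and every ball of radius $r_2$ contains $o(\ell)$ records. A donor or outlier farther than $r_2$ from a recipient receives at most $n^{-3}$ of its weight. Both assertions follow.

(b) The function $\varphi(R)$ is a mixture of the indicators $1\{|R|\le s\}$. These define slabs in $\mathbb R^{1+p+J}$, which produce $n^{O(p+J)}$ patterns on $n$ records. Symmetrization over groups and the sub-Gaussian maximal inequality bound the expected supremum by $O(\ell^2\sqrt{n(p+J)\log n})=o(n)$. ∎

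The spline space contains the constants and approximates $\sum_lg_l$ uniformly. Since $\varphi$ is Lipschitz, every placement satisfies

$$\sup\Phi\ge\sup_\Delta\sum_jw_j\varphi(\varepsilon_j-\Delta)-o(n).\tag{6}$$

Contamination lowers the clean weights by a total of $A$, and always $w_j\ge1$. Take $\Delta=\Delta_0$ and apply Chebyshev's inequality with unit weights and with the uncontaminated weights. This gives, uniformly over placements,

$$\sup\Phi\ge\max\{(1-q)bn,\ bn-A\}-o_p(n).\tag{7}$$

If the placement depends only on the $Z$'s and $\delta$'s, Lemma 6.1 also gives

$$\sup\Phi\le b(n-A)+o_p(n).\tag{8}$$

In particular, (8) applies to a placement attaining $A_n(m)$.

**Lemma 6.2.** *Fix $\eta>0$. With probability tending to one, the following hold for all $m\le n$.*

(a) *If $\sup\Phi\ge m+A+\eta n$ for every placement, then $m$ outliers cannot cause breakdown.*

(b) *If $\sup\Phi\le m+A-\eta n$ for some placement, then $m$ outliers can cause breakdown.*

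**Proof.** SCAD is bounded by a constant times its squared tuning parameter. Hence $0\le\mathrm{Pen}\le o(n)$ uniformly in $\theta$.

(a) By (C-3), $E\{\varphi(R_j(\theta))\mid Z_j,\delta_j\}\le C/|\beta-\beta_0|$. Apply Lemma 6.1(b) to the uncontaminated weights, which dominate the $w_j$. We obtain $\Phi(\theta)\le\eta n/2$ for all placements and all $\beta$ outside a fixed ball. For such $\beta$,

$$Q(\theta)\le m+A+\eta n/2<\sup Q-1.$$

(b) For almost every $(x_1,\dots,x_m)\in[1,2]^m$, no spline takes the values $x_l$ at $J+1$ of the $y_l$. Fix such a vector. There is then $\iota>0$ such that, for every $\gamma$, we have $|x_l-\Psi(y_l)^T\gamma|\ge\iota$ for all but $J$ indices.

Give outlier $l$ the covariate $X=(x_l,0,\dots,0)^T$ and the response $Tx_l$. If $|\beta_1|\le T/2$, then

$$Q(\theta)\le\sup\Phi+J\ell+2n\varphi(\iota T/2).$$

The choice $\beta=(T,0,\dots,0)^T$, $\gamma=0$ gives $Q\ge m+A-o(n)$. Hence $|\hat\beta_1|>T/2$ for all large $T$. ∎

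The next lemma allows clusters to be planted in an i.i.d. sample. Let $\mu$ be a probability measure. Let $\nu\ll\mu^{\otimes k}$ be a symmetric measure of mass $1-a\in(0,1)$ whose one-point marginal satisfies $\nu_1\le\mu$. Write $p_j$ for the density of its $j$-point marginal with respect to $\mu^{\otimes j}$.

A *block* is a random $k$-tuple defined as follows. With probability $1-a$ it has law $\nu/(1-a)$ and is called *tight*. Otherwise its entries are i.i.d. with law $(\mu-\nu_1)/a$.

**Lemma 6.3.** *Let $F$ be a symmetric function of $N=L+Mk$ points that changes by at most one when one point changes. Replacing $N$ i.i.d. points from $\mu$ by $L$ such points and $M$ independent blocks changes $EF$ by at most $M\sqrt\chi$, where*

$$\chi=\sum_{j=2}^k\binom kjk^jL^{1-j}\Big(\int p_j^2\,d\mu^{\otimes j}+a^{-2j}\Big).$$

**Proof.** The marginal densities $\tilde p_j$ of a block satisfy $\tilde p_1=1$ and $\tilde p_j\le p_j+a^{-j}$. Insert the blocks one at a time, conditioning on those already inserted.

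Suppose that $L'\ge L+k$ i.i.d. points remain. By symmetry, the next block may occupy a uniformly chosen $k$-subset $I$ of their positions. The resulting likelihood ratio is

$$\Lambda=\binom{L'}k^{-1}\sum_I\tilde p_k(z_I).$$

If $|I\cap I'|=j$, then $E\tilde p_k(z_I)\tilde p_k(z_{I'})=E\tilde p_j^2$, which equals one for $j\le1$. Two random subsets share $j$ positions with probability at most $\binom kj(k/L')^j$. Hence $\operatorname{Var}\Lambda\le2\chi/L'$.

The Efron–Stein inequality gives $\operatorname{Var}F\le L'/2$. Each insertion therefore changes the mean by $|\operatorname{Cov}(\Lambda,F)|\le\sqrt\chi$. ∎

**Proof of Theorem 3.1.** Let $\mu$ be the sampling law and $v=v_r$.

(i) Put $k=\lceil(1/2+\eta)d\rceil\le d$, and suppose that $z_1,\dots,z_k\in B(y,r)$. Let

$$W=\{w\in[-1,1]^d:|\langle z_i-y,w\rangle|\le r\text{ for all }i\le k\}.$$

By Šidák's inequality [15], the standard Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Thus $W$ has Gaussian measure at least $0.68^{2d}$. Its volume is therefore at least $(0.68^2\sqrt{2\pi})^d\ge1$.

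Every point of $y+(r/d)W$ is within $r'=r\sqrt{1+3/d}$ of all the $z_i$, and $v_{r'}\le5v$. By Markov's inequality and (5), $k$ given sample points fit in a ball of radius $r$ with probability at most

$$(d/r)^d\int\mu(B(y,r'))^k\,dy\le5(2\pi ed)^{d/2}(5cv)^{k-1}.$$

The expectation in (i) is therefore at most

$$5N(2\pi ed)^{d/2}\frac{(5c\lambda)^{k-1}}{(k-1)!}=N\exp\{-\eta d\log d+O(d)\}.$$

(ii) It suffices to prove the assertion for $\eta<1/10$ with $5\eta N$ uncovered points. Put $k=\lceil(1/2-\eta)d\rceil$, $M=\lfloor(1-\eta)N/k\rfloor$ and $L=N-Mk\ge\eta N$.

The function $\tilde f(y)=\mu(B(y,r))/v$ is a probability density. For large $N$ its support has volume at most 2. With $G=\{\tilde f\ge\eta\}$, define

$$\nu=(1-\eta)\int_G\mu(\,\cdot\mid B(y,r))^{\otimes k}\tilde f(y)\,dy .$$

Then $\nu_1\le\mu$, $\eta\le a\le3\eta$, and

$$p_j(z_1,\dots,z_j)\le(\eta v)^{-j}\operatorname{vol}\Big(G\cap\bigcap_{i\le j}B(z_i,r)\Big).$$

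Two intersecting balls of radius $r$ with centres at distance $s$ meet inside a ball of radius $(r^2-s^2/4)^{1/2}$. Their intersection thus has volume at most $ve^{-ds^2/8r^2}$. By Fubini's theorem and (5),

$$\int p_j^2\,d\mu^{\otimes j}\le\frac{2(cv)^j}{(\eta v)^{2j}}\Big(\frac{8\pi r^2}{jd}\Big)^{d/2}\le6\sqrt d\,\Big(\frac c{\eta^2}\Big)^jv^{1-j}\Big(\frac4{ej}\Big)^{d/2}.$$

Since $Lv\ge\eta\lambda$, there is $C=C(c,\lambda,\eta)$ such that, uniformly in $\mu$,

$$\limsup_{N\to\infty}\chi\le\sqrt d\sum_{j=2}^k\binom kjk^jC^j\Big(\frac4{ej}\Big)^{d/2}.$$

We have $\binom kjk^j\le(2e)^kj^j$. So the terms with $j>j_0$ sum to at most $C_1^dj_0^{1-\eta d}$, with $C_1$ independent of $j_0$. This tends to zero for a large constant $j_0$. The terms with $j\le j_0$ sum to at most $d^{O(j_0)}(2/e)^{d/2}\to0$. Thus $\chi\le1$ for large $d$ and $N$.

Apply Lemma 6.3 with $F$ the largest number of points covered by $M$ balls of radius $r$. One ball covers a tight block, so in the original sample

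$$EF\ge(1-3\eta)Mk-M\ge(1-5\eta)N.$$

Projecting the centres onto the cube preserves the covering. ∎

**Proof of Theorem 3.2.** Let $d\ge5$, so that $h_1^2\log n=o(n^{-2/d})$. Partition $[0,1]^d$ into finitely many cubes $G$, independent of $n$, on each of which $f_G\le f\le2f_G$ for a constant $f_G$. For $\lambda>0$, define $r_G$ by $nf_Gv_{r_G}=\lambda$, and put $r_G'=(1+1/d)r_G$. Then

$$n\exp\{-(r_G'^2-r_G^2)/2h_1^2\}\to0.\tag{9}$$

We ignore the $o_p(n)$ recipients within $2\max_Gr_G'$ of a cube boundary.

*Upper bound.* A recipient in $G$ has no donor within $r_G$ with probability at most $e^{-c_0\lambda}+o(1)$. If it has one, and no outlier lies within $r_G'$, then $\alpha_i=o(1)$ by (9).

Given their number $N$, the recipients in $G$ are i.i.d. with density at most $2/(c_0|G|)$. Also $Nv_{r_G'}/|G|\le2e\lambda$ with probability tending to one. Apply Theorem 3.1(i) in each cube. After $o_*(n)$ recipients are removed, every possible outlier is within the relevant radius of at most $(1/2+\eta)d$ recipients. Since $\lambda$ can be large and $\eta$ small, $A_n(\lfloor xn/d\rfloor)\le xn/2+o_*(n)$. The bound $A\le qn+o_p(n)$ is immediate.

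*Lower bound.* Fix $0<t\le q$ and a function $0\le u\le q$ with $Eu(\varepsilon)=t$. Mark donor $j$ with probability $u(\varepsilon_j)/q$. The marks are i.i.d. and independent of the $Z$'s and $\delta$'s. Call recipient $i$ a *target* if its nearest donor $j(i)$ is marked.

By Lemma 6.1(a) and Chebyshev's inequality, the number of targets in $G$ is

$$N=(t/q)\,nP(Z\in G,\delta=0)+o_p(n).$$

Given the $\delta$'s, the donors and the marks, the recipients are i.i.d. By the law of large numbers, their conditional probability of being a target in $G$ is $N/(qn)+o_p(1)$.

Condition also on which recipients are targets in $G$. With probability tending to one, these targets are i.i.d. with density at most $3q/(c_0t|G|)$, and $Nv_{r_G}/|G|\ge c_0t\lambda/(2q)$. For $x>2t$, Theorem 3.1(ii) therefore covers all but $o_*(n)$ targets with at most $xn/d$ balls of the radii $r_G$.

Put outliers at their centres. A recipient has a donor within $r_G'$ with probability at most $2e\lambda$. Every other covered target has $\alpha_i=1-o(1)$ by (9). Since $\lambda$ can be small, there are placements of $\lfloor xn/d\rfloor$ outliers with

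$$\sum_{i\text{ a target}}(1-\alpha_i)=o_*(n),\qquad A\ge tn-o_*(n).\tag{10}$$

Taking $u\equiv t$ and $t\uparrow\min(q,x/2)$ completes the proof. ∎

**Proof of Theorem 3.3.** (i) For complete cases, the proof of Lemma 6.2 applies with $w_j=1$ and $A=0$. Here $\sup\Phi=(1-q)bn+o_p(n)$, which gives the first formula.

For the imputed estimator, (7) and $A\le qn+o_p(n)$ give the lower bound by Lemma 6.2(a). For every $\rho>0$, Theorem 3.2 gives $A_n(\lfloor\rho n\rfloor)=qn+o_*(n)$. Then (8) and Lemma 6.2(b) give the upper bound.

(ii) If $m\le xn/d$ with $x<b$, then $A\le xn/2+o_*(n)$ for all placements. By (7), Lemma 6.2(a) applies. If $x>2b/(1+b)$, then $\min(q,x/2)>b/(1+b)$. By Theorem 3.2 and (8), Lemma 6.2(b) applies.

(iii) After rescaling by $n^{1/d}$, the donors around a recipient converge to a Poisson process. The gap between the two smallest squared distances thus has exact order $n^{-2/d}$ in probability. Hence $\omega_{i,j(i)}=1-o_p(1)$ and, uniformly over placements,

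$$\sum_j\Big|w_j-1-\sum_{i:\,j(i)=j}(1-\alpha_i)\Big|=o_p(n).\tag{11}$$

*First let $x<2t^*$ and $m\le xn/d$.* Partition $\mathbb R$ into finitely many intervals $I$ of length at most $\eta$, apart from two tails of total error probability at most $\eta$. There are $(1-q)nP(\varepsilon\in I)+o_p(n)$ donors with $\varepsilon_j\in I$. By Lemma 6.1(a) and Chebyshev's inequality, there are $qnP(\varepsilon\in I)+o_p(n)$ recipients with $\varepsilon_{j(i)}\in I$.

For any placement, let $u$ on $I$ equal $q$ times the average of $\alpha_i$ over those recipients, or zero if there are none. Then

$$Eu(\varepsilon)=A/n+o_p(1)\le x/2+o_*(1).$$

By (11), uniformly in $\Delta$ and the placement,

$$n^{-1}\sum_jw_j\varphi(\varepsilon_j-\Delta)=E[\{1-u(\varepsilon)\}\varphi(\varepsilon-\Delta)]+O(\eta)+o_p(1).$$

Since $\eta$ is arbitrary, (6) gives $\sup\Phi\ge\Gamma(t^*)n-o_*(n)=t^*n-o_*(n)$. As $m+A\le xn/2+o_*(n)$, Lemma 6.2(a) applies.

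*Now let $x>2t^*$.* Choose $t^*<t<\min(q,x/2)$ and a function $0\le u\le q$ with $Eu(\varepsilon)=t$ and

$$t':=\sup_\Delta E[\{1-u(\varepsilon)\}\varphi(\varepsilon-\Delta)]<t.$$

For the placement in (10), equation (11) gives, uniformly in $\theta$,

$$\Phi(\theta)\le\sum_j\varphi(R_j(\theta))+\sum_i1\{j(i)\text{ unmarked}\}\varphi(R_{j(i)}(\theta))+o_*(n).\tag{12}$$

Tile the cube with congruent cubic cells of side asymptotic to $n^{-1/d}\log n$. Redefine $j(i)$ as the nearest donor in the same cell, using the periodic metric of that cell. With probability tending to one, this affects only recipients within $O((\log n/n)^{1/d})$ of a cell boundary. Their number is $o_p(n)$.

Condition on the $\delta$'s and on the cell of each record. With probability tending to one, every cell contains $1+o(1)$ times its expected numbers of donors and recipients. The cells are conditionally independent.

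By translation invariance, $Z_{j(i)}$ is uniform in its cell. Hence record $j(i)$, with its mark, has the same law as any donor in that cell. Also $\varepsilon_j$ is independent of $R_j(\theta)-\varepsilon_j$, and $(1-q)+q(1-u/q)=1-u$. So the two sums in (12) have total conditional mean at most $t'n+o(n)$.

Lemma 6.1(b) now gives $\sup\Phi\le t'n+o_*(n)$. By (10), Lemma 6.2(b) applies. ∎

**Proof of Theorem 3.4.** Measure lengths in units of $n^{-1/d}(d/2\pi e)^{1/2}$. By (5), a ball of radius $s$ contains at most $s^d$ records on average. In these units,

$$K(z)=\exp\{d(S-|z|^2)/2\tau\},\qquad S=\tau(1-\log\tau)\le1.$$

The sample intensity multiplied by $K$ is the density of $N(0,\tau I/d)$. Boundary effects vanish as $n\to\infty$. Let $m=\lfloor\rho n\rfloor$.

*Step 1: averaging when $\tau>1$.* Donors within distance 1 of a given recipient contribute at most $P(\chi^2_d\le d/\tau)\to0$ to $D_i$ on average. Each other donor contributes at most $e^{d(S-1)/2\tau}\to0$. Chebyshev's inequality gives

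$$D_i=1-q+o_*(1),\qquad\sum_j\omega_{ij}\varphi(\varepsilon_j-\Delta_0)=b+o_*(1).\tag{13}$$

Together with (6), this shows that, uniformly over placements,

$$\sup\Phi\ge b(n-A)-o_*(n).\tag{14}$$

*Step 2: the upper bound on $A_n(m)$.* This is immediate for $k=\infty$, so let $\tau>1$. Choose $S'\in(S,S_{k+1})$ and put $\vartheta=e^{d(S-S')/2\tau}$. Fix a small $\eta>0$ and a large integer $T$. Call a recipient *good* if all of the following hold.

(a) $D_i\ge1-q-\eta$.

(b) It is not among $k+1$ recipients within squared distance $S'$ of a common point.

(c) For every integer $l\ge T$, at most $l^{3d}$ recipients lie within distance $2l$ of it.

(d) Every $y\in d^{-3}\mathbb Z^d$ within distance $T+1$ of it satisfies $\sum_{i'}\min\{K(Z_{i'}-y),\vartheta\}\le q+\eta$.

We claim that only $o_*(n)$ recipients are not good. For (a), use (13). For (c), Markov's inequality bounds the failure probability by $\sum_{l\ge T}\{1+(2l)^d\}l^{-3d}\to0$. For (d), there are $e^{O(d\log d)}$ grid points. By Bernstein's inequality, each fails with probability at most $e^{-c\eta^2/\vartheta}$, which is doubly exponentially small in $d$.

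Condition (b) always holds when $k=0$, since then $S'<0$. For $k\ge1$, we use the average-radius bound, as in [10]. A violating tuple satisfies $\sum_{l=0}^k|z_l-\bar z|^2\le(k+1)S'$. Given $z_0$, this defines an ellipsoid in $\mathbb R^{kd}$ whose quadratic form has determinant $(k+1)^{-d}$. By (5) in dimension $kd$, the expected number of such tuples is at most

$$(k+1)^{d/2}\{(k+1)S'/k\}^{kd/2}=(S'/S_{k+1})^{kd/2}\to0.$$

This proves the claim.

Now take any $y$. By (c), the good recipients farther than $T$ from $y$ have kernel sum at most

$$\sum_{l>T}l^{3d}e^{d\{1-(l-1)^2\}/2\tau},$$

which tends to zero if $T$ is large. For good recipients with $S'<|Z_i-y|^2\le T^2$, we have $K(Z_i-y)\le\vartheta$. Moving $y$ to the nearest grid point changes each such kernel value by a factor $1+o(1)$. Hence (d) gives, for large $d$ and every $y$,

$$\sum_{i\text{ good},\ |Z_i-y|^2>S'}K(Z_i-y)\le q+2\eta.\tag{15}$$

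Let $\mathcal U$ be the set of good recipients at squared distance greater than $S'$ from every outlier. By (b), $|\mathcal U|\ge Un-o_*(n)$. By (15), $\sum_{i\in\mathcal U}D_i'\le m(q+2\eta)$. Condition (a) and the Cauchy–Schwarz inequality give

$$\sum_i(1-\alpha_i)\ge\frac{|\mathcal U|^2}{|\mathcal U|+m(q+2\eta)/(1-q-\eta)}.$$

Since $\eta$ is arbitrary, $A_n(m)/n\le\mathcal A_k(\rho)+o_*(1)$.

*Step 3: capture of a nearby recipient.* Put $\bar S=S$ if $\tau\ge1$, and $\bar S=1$ otherwise. Fix $s\ge0$ with $s^2<\bar S$. Suppose that a recipient is located independently of the donors and has an outlier within distance $s$. We show that $\alpha_i=1-o_*(1)$.

For $\tau\ge1$, we have $ED_i\le1$, while $D_i'\ge e^{d(S-s^2)/2\tau}\to\infty$.

For $\tau<1$, choose $\max(s^2,\tau)<s_1^2<1$. With probability at least $1-s_1^d$, no donor lies within $s_1$. By the Chernoff bound, the remaining donors contribute on average at most

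$$P(\chi_d^2>ds_1^2/\tau)\le s_1^de^{d(S-s_1^2)/2\tau}.$$

This is negligible compared with $e^{d(S-s^2)/2\tau}$.

*Step 4: the lower bound on $A_n(m)$.* If $\tau\le1$, replace $k=\infty$ by a fixed integer $k\ge q/\rho$, which leaves $\mathcal A_k(\rho)=q$. In all cases with $k\ge1$ we have $S_k<\bar S$.

Suppose that $k\ge2$. Since $j^{-1/(j-1)}$ is increasing, we can choose $r,\zeta>0$ with

$$r^{2(j-1)}>1/j+\zeta\quad(2\le j\le k),\qquad r^2(1-1/k+4\zeta)<\bar S.\tag{16}$$

Regard the cube as a torus and put $z_l=y+r\xi_l$ for $l\le k$. Here $y$ is uniform, and the $\xi_l$ are independent and uniform in the unit ball. Let $\nu$ be $1-\eta$ times the law of this tuple, restricted to the event

$$|\langle\xi_l,\xi_{l'}\rangle-1\{l=l'\}|\le\zeta\quad\text{for all }l,l'.$$

This event has probability tending to one as $d\to\infty$, so $\eta\le a\le2\eta$ for large $d$. The centroid of a tight block is uniform. Each entry is within squared distance $r^2(1-1/k+4\zeta)$ of it.

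On the same event, $y$ is within $r(1/j+\zeta)^{1/2}$ of the centroid of any $j$ entries. Let $v$ be the fraction of the cube occupied by a ball of radius $r$. Then

$$\int p_j^2\,d\mu^{\otimes j}\le\sup p_j\le v^{1-j}(1/j+\zeta)^{d/2},\qquad nv\ge\frac{r^d}{3\sqrt d}.$$

By (16), the quantity $\chi$ of Lemma 6.3 is $o_*(1)$ whenever $L/n$ is bounded below. For $k=1$, treat each block as a single uniform point, which is tight and is its own centroid. No replacement is then needed.

Put $\sigma=\min(1,k\rho/q)$. Cut the cube perpendicular to the first axis into equal slabs of width asymptotic to $d^{-1/4}$. Split each slab in the proportions $\sigma:1-\sigma$, and call the unions of the parts $\Omega_1$ and $\Omega_2$.

Let $\Pi_1$ and $\Pi_2$ compress each slab affinely onto its first and second part. These maps take the uniform law to the uniform laws on $\Omega_1$ and $\Omega_2$, and they move points by $O(d^{-1/4})$. If $\sigma=1$, take $\Pi_2$ to be the identity.

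Condition on the $\delta$'s and on which recipients lie in $\Omega_1$. There are $N=q\sigma n+o_p(n)$ of them, and they are the images under $\Pi_1$ of i.i.d. uniform points. As a function of those points, $A_n(m)$ is symmetric and changes by at most one when one point changes. By Lemma 6.3, we may plant $M=\lfloor(1-\eta)N/k\rfloor$ blocks at a cost of $o_*(n)$ in its conditional mean. Here $M\le m$ with probability tending to one. If $k=0$, then $\Omega_1$ is empty and nothing is planted.

In the planted sample, put an outlier at the $\Pi_2$-image of the centroid of each tight block. Put the remaining outliers at the $\Pi_2$-images of independent uniform points. Only $o_p(n)$ tight blocks wrap around the torus. By Step 3 and (16), the recipients in $\Omega_1$ contribute at least $(1-3\eta)q\sigma n-o_*(n)$ to $A$.

If $\sigma<1$, then $\tau>1$. The outliers are i.i.d. uniform on $\Omega_2$, independently of the donors and of the recipients in $\Omega_2$. The standard deviation $\sqrt{\tau/d}$ of the kernel along the first axis is negligible compared with the slab width. For a recipient in $\Omega_2$, the argument of Step 1 therefore gives

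$$D_i'=\frac\rho{1-\sigma}+o_*(1),\qquad\alpha_i=\frac V{U+V}+o_*(1).$$

There are $Un+o_p(n)$ such recipients, and $q\sigma+UV/(U+V)=\mathcal A_k(\rho)$. Letting $\eta\downarrow0$ gives, for the original sample,

$$\liminf_{d\to\infty}\liminf_{n\to\infty}EA_n(m)/n\ge\mathcal A_k(\rho).$$

Since $0\le A_n(m)\le n$, this and Step 2 prove the first assertion.

*Step 5: breakdown.* The function $\rho+(1+b)\mathcal A_k(\rho)$ is strictly increasing. For $\rho>\rho_k$, (8) and Lemma 6.2(b) give breakdown with $\lfloor\rho n\rfloor$ outliers. For $\rho<\rho_k$, Lemma 6.2(a) excludes breakdown for all $m\le\rho n$, by (14) if $\tau>1$ and by (7) if $\tau\le1$. ∎
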